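\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Subgradient Methods Avoid Strict Local Maximizers\\
of Lipschitz Subanalytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic subgradient iterates converge with probability
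zero to any given local maximizer of a locally Lipschitz subanalytic
function. The stepsizes may be any deterministic positive numbers, and the
noise may be any nonzero centered i.i.d.\ sequence with finite variance. No
genericity, subdifferential regularity, or negative curvature is assumed.
This limits the purely discrete attraction found by \citet{Li2026}: a point
that attracts the iterates with positive probability must also be the
endpoint of a subgradient flow line started elsewhere. The proof rests on
an approximate Euler identity. Near any zero of such a function $f$, we
construct a strongly convex $C^1$ function $V$ with
$\ip{\nabla V}{g}=f\log(1/|f|)+O(|f|)$ for all Clarke subgradients $g$.
A logarithmic spiral shows that subanalyticity cannot be replaced by
Whitney (a) stratifiability. For that example, a sharp local maximizer
attracts the iterates under power-law stepsizes and bounded noise, on open
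sets of initial points and linear tilts.
\end{abstract}

\section{Introduction}\label{sec:intro}

On a smooth objective, two classical conditions keep stochastic gradient
iterates from converging to a critical point $\bar x$, under suitable
assumptions on the stepsizes and the noise. The first is a negative Hessian
eigenvalue \citep{Pemantle1990}. The second is the radial condition
$\ip{\nabla f(x)}{x-\bar x}\le0$ near $\bar x$ \citep{Tarres2000}. A strict
maximizer can violate both. For example,
\begin{equation}\label{eq:poly}
 f(x)=-(x_2-x_1^2)^4-x_1^{10}
\end{equation}
has zero Hessian at its maximizer $0$, and
$\ip{\nabla f(x)}{x}=t^8/4-10t^{10}$ at $x=(t,3t^2/2)$. For small
$t\ne0$, a short gradient step from this point moves closer to the
maximizer.

For locally Lipschitz functions with a Whitney stratifiable graph,
\citet{DDKL2020} show that bounded stochastic subgradient iterates
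accumulate only at Clarke critical points. After a generic linear tilt of a
definable objective, the limits are local minimizers if the objective is
weakly convex \citep{BHS2024} or subdifferentially regular \citep{DDJ2026}.
\citet{Li2026} and \citet{LiHu2026} show that this conclusion fails without
regularity. In their semialgebraic examples, a point with directions of
linear decrease attracts the iterates under bounded noise.

The example of \citet{Li2026} has a further property. Its subgradient flow
converges to a strict local minimizer from every initial point outside four
rays, so the attraction is created by the discretization. It is natural to
ask whether the exceptional rays can be removed. Can a point attract the
iterates although no flow line from another point reaches it? In
particular, can the iterates converge to a strict local maximizer?
Monotonicity of the objective along the flow does not answer this question,
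because on a nonsmooth function arbitrarily short steps can go uphill.

We show that the answer is negative for every locally Lipschitz subanalytic
function, and hence for every locally Lipschitz semialgebraic function, in
every dimension. Suppose that the stepsizes are deterministic and that the
noise is centered, has bounded variance, and does not concentrate at a
single vector. Then iterates that converge to a given point $\bar x$ almost
surely satisfy $f(x_k)>f(\bar x)$ infinitely often. For stepsizes
$\alpha_k=(K+k)^{-\gamma}$ with $\gamma>\frac12$, the excess is infinitely
often larger than $\kappa\alpha_k$, where $\kappa>0$ does not depend on
$f$. The example of \citet{Li2026} attains this order. We also show that
the answer becomes positive in the larger class of \citet{DDKL2020}.

The obstruction is easy to see when $f$ is positively homogeneous of degree
one. Euler's identity $\ip{x}{\nabla f(x)}=f(x)$ then shows that a gradient
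step of any length, taken where $f\le0$, cannot decrease the convex
function $\|x\|^2/2$. For general $f$ we need a replacement for
$\|x\|^2/2$. Its gradient must follow curved and mutually tangent ridges
and valleys, and it must still be convex. Our main geometric result
constructs such a function. Each stratum of a suitable stratification
contributes a logarithmically large positive semidefinite term to the
Hessian, while all errors caused by curvature and by the meeting of strata
remain bounded.

\paragraph{Related work.}
The closest avoidance theorem is that of \citet{LiHu2026}. For definable
objectives, it excludes convergence to a given point that is not limiting
critical, when the noise is Gaussian or has a suitable everywhere positive
density. It does not cover bounded noise or maximizers such
as~\eqref{eq:poly}. \citet{JoszLai2022} show that Lyapunov stable points of
the constant-step method are local minimizers; instability alone does not
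exclude attraction. Our probabilistic argument follows the two-stage scheme
of \citet{Pemantle1990} and \citet{Tarres2000}. Our geometric argument uses
the Lipschitz stratifications of \citet{Mostowski1985} and
\citet{Parusinski1994}. Quantitative stratifications have been applied to
subgradient sequences by \citet{LaiSong2025} and \citet{CS2026}, who obtain
diameter bounds and rates. Subanalytic germs are also known to admit
Lipschitz retractions to a point \citep{Valette2012}; here we need a
retracting field that comes from a convex potential. Finally, our spiral
example adapts the four-cycle and the stability argument of \citet{Li2026}.
A different failure for Whitney stratifiable functions, nonconvergence of
the iterates, is due to \citet{RZ2020}.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Preliminaries}

The norm is Euclidean, and $\B_r$ is the open ball of radius $r$ about the
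origin. For a scalar or a vector $z$, we write
\[
 \Lambda(z):=z\log(1/\|z\|),\qquad \Lambda(0):=0.
\]
The scalar function $\Lambda$ is increasing on $[0,1/e]$. A function $V$ is
$\mu$-strongly convex if $V-\frac\mu2\|\cdot\|^2$ is convex. The class
$C^{1,1}$ consists of the functions with a globally Lipschitz gradient.

For a locally Lipschitz $f\colon\R^d\to\R$, the Clarke subdifferential
$\partial_Cf(x)$ is the convex hull of all limits of gradients at points of
differentiability tending to $x$. A \emph{flow line} is a locally
absolutely continuous solution of $\dot x\in-\partial_Cf(x)$. It
\emph{reaches} $\bar x$ if $x(t)\to\bar x$ as $t\uparrow T$ for some
$T\in(0,\infty]$.

A set is subanalytic if it is locally a projection of a relatively compact
semianalytic set, and a function is subanalytic if its graph is; see
\citet{BM1988}. Semialgebraic functions and real analytic functions are
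subanalytic.

\subsection{Main results}

We study the iteration
\begin{equation}\label{eq:update}
 x_{k+1}=x_k-\alpha_kg_k+\alpha_k\nu_k,
 \qquad g_k\in\partial_Cf(x_k),\quad\alpha_k>0.
\end{equation}
In the stochastic setting, $x_k$ and $g_k$ are $\F_k$-measurable and
$\nu_k$ is $\F_{k+1}$-measurable for a filtration $(\F_k)$. Our noise
condition is that there exist $\sigma>0$ and $\beta\in(0,1]$ with
\begin{equation}\label{eq:noise}
 \E[\nu_k\mid\F_k]=0,\qquad
 \E[\|\nu_k\|^2\mid\F_k]\le\sigma^2,\qquad
 \E[\min\{\|\nu_k-w\|^2,1\}\mid\F_k]\ge\beta
\end{equation}
for every $k$ and every $\F_k$-measurable vector $w$. This holds for any
nonzero centered i.i.d.\ noise with finite variance that is independent of
the past. Indeed, $w\mapsto\E\min\{\|\nu_0-w\|^2,1\}$ is then continuous,
positive, and tends to one at infinity. The noise may be bounded, discrete,
or confined to a line.

\begin{theorem}\label{thm:main}
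Let $f\colon\R^d\to\R$ be locally Lipschitz and subanalytic, fix
$\bar x\in\R^d$, and let $(x_k)$ satisfy~\eqref{eq:update}.
\begin{enumerate}
\item[(i)] Suppose that $\nu_k=0$ for all $k$ and that $x_k\to\bar x$. Then
either $x_k=\bar x$ for all large $k$, or $f(x_k)>f(\bar x)$ for infinitely
many $k$.
\item[(ii)] Suppose that the stepsizes are deterministic and
that~\eqref{eq:noise} holds. Then, almost surely on $\{x_k\to\bar x\}$, we
have $f(x_k)>f(\bar x)$ for infinitely many $k$.
\item[(iii)] Suppose that~\eqref{eq:noise} holds and that
$\alpha_k=(K+k)^{-\gamma}$ with $K>0$ and $\gamma>\frac12$. Then, almost
surely on $\{x_k\to\bar x\}$,
\[
 f(x_k)-f(\bar x)>\kappa\alpha_k\quad\text{for infinitely many }k,
 \qquad\kappa:=\frac{\beta(2\gamma-1)}{40\gamma}.
\]
\end{enumerate}
\end{theorem}

For $\gamma\in(\frac12,1]$, the order in~(iii) is attained at a
nonminimizing limit. In the example of \citet{Li2026}, the objective is
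Lipschitz and $\|x_k-\bar x\|=O(\alpha_k)$.

\begin{corollary}\label{cor:max}
In the setting of Theorem~\ref{thm:main}(ii), suppose that
$\PP\{x_k\to\bar x\}>0$. Then $\bar x$ is not a local maximizer, and some
flow line started at a different point reaches $\bar x$. Consequently, in
that setting, the probability that the iterates converge to any of the
strict local maximizers of $f$ is zero.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(ii) excludes local maximizers. Every other point is
reached by a flow line started elsewhere, by Lemma~\ref{lem:flow} below.
The last claim follows because a function on $\R^d$ has at most countably
many strict local maximizers.
\end{proof}

Theorem~\ref{thm:main} is a consequence of the following statement, which
involves no algorithm.

\begin{theorem}[A convex Euler identity]\label{thm:euler}
Let $f\colon\R^d\to\R$ be locally Lipschitz and subanalytic, with $f(0)=0$.
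There exist $\rho,C>0$ and a $C^1$ function $V\colon\B_\rho\to\R$ with the
following properties.
\begin{enumerate}
\item[(i)] $V(x)=\frac12\|x\|^2\log(1/\|x\|)+O(\|x\|^2)$ and
$\nabla V(x)=\Lambda(x)+O(\|x\|)$.
\item[(ii)] For $0<r\le\rho$, the function $V$ is strongly convex on $\B_r$
with modulus $\log(1/r)-C\ge1$.
\item[(iii)] For every $x\in\B_\rho$ and every $g\in\partial_Cf(x)$,
\[
 \bigl|\ip{\nabla V(x)}{g}-\Lambda(f(x))\bigr|\le C|f(x)|.
\]
\end{enumerate}
\end{theorem}

Our last result shows that the stratifiability assumption of
\citet{DDKL2020}, which asks for Whitney's condition~(a) on the graph,
does not suffice. Write $f_v:=f-\ip{v}{\cdot}$.

\begin{theorem}[An attracting maximizer]\label{thm:spiral}
Let $r>0$ and $\gamma\in(\frac12,1]$. There exist a coercive Lipschitz
function $f\colon\R^2\to\R$, real analytic away from zero and with Whitney
(a) stratifiable graph, a constant $K>0$, and a nonempty open set
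$\mathcal U$ such that the following hold whenever $\|v\|<1$.
\begin{enumerate}
\item[(i)] For all small $x\ne0$, we have $f_v(x)\le f_v(0)-\|x\|$ and
$\|\nabla f_v(x)\|\ge1$. No flow line of $f_v$ started away from zero
reaches zero.
\item[(ii)] If $\alpha_k=(K+k)^{-\gamma}$, $x_0\in\mathcal U$, and
$\|\nu_k\|\le r$ for all $k$, then the iterates~\eqref{eq:update} for $f_v$
are nonzero and converge to zero.
\end{enumerate}
\end{theorem}

\paragraph{Proof overview of Theorem~\ref{thm:main}.}
While $f(x_k)\le f(\bar x)$, the identity and convexity make $V(x_k)$ a
submartingale. Strong convexity lets the noise raise it to the scale of the
total remaining noise. From that scale it has a fixed probability of not
returning to zero; see Section~\ref{sec:repulsion}.

\paragraph{Proof overview of Theorem~\ref{thm:euler}.}
We stratify the union of the graph of $f$ and the horizontal hyperplane,
and proceed in three steps.
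\begin{enumerate}
\item[(i)] \emph{Finitely many points.} At any bounded number of points
$p_i$, there are vectors tangent to the strata whose differences are
$\Lambda(p_i-p_k)+O(\|p_i-p_k\|)$. They come from Euler's identity for
monomials; see Section~\ref{sec:finite}.
\item[(ii)] \emph{A logarithmic potential.} We add the squared distances to
the strata with logarithmic weights. The sum is strongly convex near zero,
and its gradient has the same differences in normal directions; see
Section~\ref{sec:log}.
\item[(iii)] \emph{Exact tangency.} Comparing (i) with (ii) shows that a
$C^{1,1}$ correction makes the gradient tangent to each successive stratum.
Such corrections cannot destroy convexity near zero; see
Section~\ref{sec:correction}.
\end{enumerate}

\section{Repulsion by a Convex Potential}\label{sec:repulsion}

We first derive the avoidance theorem from Theorem~\ref{thm:euler}.
Subanalyticity enters this section only through the function $V$.

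\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\bar x=0$ and $f(0)=0$. Decrease $\rho\le1/e$ so that,
for $x\in\B_\rho$ and $g\in\partial_Cf(x)$,
\begin{equation}\label{eq:Vbounds}
 V(x)\ge\tfrac14\|x\|^2\log\tfrac1{\|x\|},\qquad
 \|\nabla V(x)\|\le2\Lambda(\|x\|),\qquad
 \ip{\nabla V(x)}{g}\le2\Lambda(\max\{f(x),0\}).
\end{equation}
For~(i), suppose that $f(x_k)\le0$ for all large $k$. Convexity gives
$V(x_{k+1})\ge V(x_k)-\alpha_k\ip{\nabla V(x_k)}{g_k}\ge V(x_k)$ for large
$k$. Since $V(x_k)\to0$ and $V>0$ away from zero, $x_k=0$ for all large
$k$.

Set $\eta_j:=0$ for~(ii) and $\eta_j:=\kappa\alpha_j$ for~(iii). Given $k$,
define
\[
 \zeta:=\inf\{j\ge k:x_j\notin\B_\rho\text{ or }f(x_j)>\eta_j\},
 \qquad E_k:=\{\zeta=\infty,\ x_j\to0\}.
\]
The events $E_k$ increase with $k$, and we must show that they are null.
Write $m_j:=\min\{\|\nu_j-g_j\|^2,1\}$, so that
$\E[m_j\mid\F_j]\ge\beta$.

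\emph{Stepsizes that are not square summable.}
This case occurs only in~(ii). We have
$\PP\{m_j\ge\beta/2\mid\F_j\}\ge\beta/2$. If $\alpha_j\not\to0$, the
conditional Borel--Cantelli lemma therefore shows that
$x_{j+1}-x_j\not\to0$ almost surely. Suppose instead that $\alpha_j\to0$
and $A_n:=\sum_{k\le j<n}\alpha_j^2\to\infty$. On $E_k$, strong convexity
gives
\[
 V(x_n)\ge\sum_{k\le j<n}
 \Bigl(\alpha_j\ip{\nabla V(x_j)}{\nu_j}+\tfrac12\alpha_j^2m_j\Bigr).
\]
For $j<\zeta$, the summand has conditional mean at least
$\beta\alpha_j^2/2$ and conditional variance $O(\alpha_j^2)$. The
martingale strong law yields $V(x_n)\ge(\beta/2-o(1))A_n$ almost surely on
$E_k$. Since $V(x_n)\to0$ there, $E_k$ is null.

\emph{Rescaling for square summable stepsizes.}
From now on $\sum_j\alpha_j^2<\infty$ and $k$ is large. Put
\[
 r:=\Bigl(\sum_{j\ge k}\alpha_j^2\Bigr)^{1/2},\qquad
 \ell:=\log\frac1r,\qquad
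 a_j:=\frac{\alpha_j^2}{r^2},\qquad
 e_j:=\frac{2\alpha_j\Lambda(\eta_j)}{\ell r^2}.
\]
Then $\sum_{j\ge k}a_j=1$, and we claim that $\sum_{j\ge k}e_j\le\beta/8$.
In~(ii) this sum is zero. In~(iii), we have
$\ell\sim(\gamma-\frac12)\log k$ and
$\sum_{j\ge k}\alpha_j^2\log(1/(\kappa\alpha_j))\sim\gamma r^2\log k$, so
the sum tends to $4\kappa\gamma/(2\gamma-1)=\beta/10$.

For $k\le j<\zeta$, let
\[
 Y_j:=\frac{V(x_j)}{\ell r^2},\qquad
 \xi_j:=\frac{\alpha_j\ip{\nabla V(x_j)}{\nu_j}}{\ell r^2},
\]
and set $Y_j:=\infty$ for $j\ge\zeta$. By~\eqref{eq:Vbounds},
$\|\nabla V(x)\|^2$ is at most $4\ell^2r^2$ when $\|x\|\le r$ and at most
$16\ell V(x)$ when $r<\|x\|<\rho$. Together with convexity, this gives, for
$j<\zeta$ and $C_0:=16\sigma^2$,
\begin{equation}\label{eq:Y}
 Y_{j+1}\ge Y_j+\xi_j-e_j,\qquad
 \E[\xi_j\mid\F_j]=0,\qquad
 \E[\xi_j^2\mid\F_j]\le C_0a_j(1+Y_j).
\end{equation}
Let $H:=2\exp(1+C_0)$ and $\tau:=\inf\{j\ge k:Y_j>H\}$, so that
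$\tau\le\zeta$.

\emph{Paths that exceed $H$.}
For $y\ge0$ and $y'\ge\max\{0,y+\xi\}$, we have
\[
 \frac1{1+y'}\le\frac1{1+y}+\frac{\xi^2-\xi}{(1+y)^2}.
\]
If $y+\xi\ge0$, this follows by expanding $1/(1+y+\xi)$ to first order with
its exact remainder. Otherwise the right side is at least one. Put
$R_j:=1/(1+Y_j)$ and apply the inequality with $y'=Y_{j+1}+e_j$. Since
$R_{j+1}\le(1+e_j)/(1+y')$, we obtain from~\eqref{eq:Y} that
\[
 \E[R_{j+1}\mid\F_j]\le(1+e_j)(1+C_0a_j)R_j .
\]
This also holds for $j\ge\zeta$, where both sides vanish. The product of
all these factors is at most $H/2$, and $R_j\to1$ on $E_k$. Optional
stopping and Fatou's lemma give
\begin{equation}\label{eq:half}
 \PP(E_k\mid\F_\tau)\le\tfrac H2R_\tau\le\tfrac12
 \qquad\text{on }\{\tau<\infty\}.
\end{equation}

\emph{Paths that stay below $H$.}
For $j<\tau$, \eqref{eq:Vbounds} gives $\|x_j\|\le2\sqrt{H\ell}\,r$. For
large $k$, the closed ball of radius $r$ about $x_j$ thus lies in
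$\B_{r^{2/3}}$, where $V$ is $(\ell/2)$-strongly convex. The gap between a
convex function and its linearization at $x_j$ is nondecreasing along rays
from $x_j$. Hence
\[
 V(x_j+h)-V(x_j)-\ip{\nabla V(x_j)}{h}\ge\tfrac\ell4\min\{\|h\|^2,r^2\}
 \qquad(x_j+h\in\B_\rho).
\]
Since $a_j\le1$, it follows that $Y_{j+1}\ge Y_j+\xi_j+\frac14a_jm_j-e_j$
for $j<\tau$. Consider
\[
 S:=\sum_{k\le j<\tau}\bigl(\xi_j+\tfrac14a_jm_j-e_j\bigr),
 \qquad q:=\PP(E_k\cap\{\tau=\infty\}\mid\F_k).
\]
By~\eqref{eq:Y}, the series converges almost surely and in $L^2$, with
\[
 \E[S\mid\F_k]\ge\frac{\beta q}4-\frac\beta8,\qquad
 \E[S^2\mid\F_k]\le C_1:=2C_0(1+H)+1.
\]
On $E_k\cap\{\tau=\infty\}$ we have $S\le\lim_jY_j-Y_k\le0$. The
Cauchy--Schwarz inequality therefore gives
$\beta q/4-\beta/8\le\sqrt{C_1(1-q)}$. Thus $q\le1-p$ for a constant $p>0$
that depends only on $\beta$ and $\sigma$.

Combining this with~\eqref{eq:half}, we get
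$\PP(E_k\mid\F_k)\le q+(1-q)/2\le1-p/2$ for all large $k$. For fixed $n$,
the same bound holds for $\PP(E_n\mid\F_k)$, because $E_n\subseteq E_k$
when $k\ge n$. L\'evy's zero--one law now shows that $\PP(E_n)=0$.
\end{proof}

\section{Construction of the Convex Potential}\label{sec:construction}

Let $X\subset\R^n$ be a compact subanalytic set of dimension less than $n$
that contains zero, and fix finitely many subanalytic subsets of $X$. We
construct a potential whose gradient is tangent to a stratification
compatible with these subsets. All estimates are made in a fixed ball
containing $X$. The constants $c,C$ and those implicit in $O(\cdot)$ are
independent of the points involved.

\subsection{Choice of the stratification}\label{sec:strata}

A stratification is a filtration $X^0\subseteq X^1\subseteq\dots\subseteq X$
by closed subanalytic sets in which $X^i\setminus X^{i-1}$ is empty or a
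smooth $i$-dimensional submanifold. The strata are the connected components
of these manifolds. For $p\in X$, let $T_p$ be the tangent space of the
stratum through $p$, let $P_p$ be the orthogonal projection onto $T_p$, and
let $Q_p:=I-P_p$. A vector field $Y$ is \emph{stratified} if $Y(p)\in T_p$
throughout its domain. We use two known results.
\begin{enumerate}
\item[(F1)] A compact subanalytic set has a stratification compatible with
any given finite family of subanalytic subsets, with $X^0\ne\emptyset$ and
the following property. If $i\ge1$ and
$X^{i-1}\subseteq A\subseteq X^i$ is closed, then every $L$-Lipschitz
stratified field on $A$ extends to a $CL$-Lipschitz stratified field on
$X^i$. This is the existence theorem for Lipschitz stratifications together
with their extension property; see \citet{Parusinski1994} and
\citet{NV2016}.
\item[(F2)] A bounded subanalytic set of dimension at most $i$ is a finite
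disjoint union of subanalytic sets, each of which either has dimension less
than $i$ or is, in suitable orthogonal coordinates, the graph of an analytic
map with bounded derivative on an open subset of $\R^i$
\citep{Kurdyka1992}.
\end{enumerate}

Given a stratification, put $S_0:=X^0$ and list the other strata as
$S_1,\dots,S_J$ in order of nondecreasing dimension. Define
\[
 B_j:=S_0\cup\dots\cup S_j,\qquad
 \delta_j:=\dist(\cdot,B_j),\qquad\delta_{-1}:=1.
\]
The frontier of an $i$-dimensional stratum lies in $X^{i-1}$, so each $B_j$
is compact.

\begin{lemma}\label{lem:strata}
There is a stratification of $X$, compatible with the given subsets and
with $0\in S_0$, such that the following hold for $j\ge1$ and $a\in S_j$.
\begin{enumerate}
\item[(i)] Every $w\in T_a$ is the value at $a$ of a stratified field on
$X$ with Lipschitz constant at most $C\|w\|/\delta_{j-1}(a)$.
\item[(ii)] $\|Q_pP_a\|\le C\|p-a\|/\delta_{j-1}(a)$ for all $p\in X$.
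\item[(iii)] If $a'\in B_j$ and $\|a'-a\|\le c\delta_{j-1}(a)$, then a
smooth curve in $S_j$ of length at most $C\|a'-a\|$ joins $a$ to $a'$.
\item[(iv)] $\|Q_a(a'-a)\|\le C\|a'-a\|^2/\delta_{j-1}(a)$ for all
$a'\in B_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $\{0\}$ to the given family. We descend on $i\ge1$, starting from
$i=\dim X$ and $X^i=X$. Decompose $X^i$ by~(F2). Then apply~(F1) to obtain
a stratification $\mathcal S_i$ of $X^i$ compatible with these pieces and
with the current family. Keep its $i$-dimensional strata. Let $X^{i-1}$ be
the union of the other strata of $\mathcal S_i$, and take those strata as
the family for the next stage. The process ends with a finite set $X^0$
that contains zero.

Every final stratum in $X^{i-1}$ lies in a stratum of $\mathcal S_i$. A
field on $X^{i-1}$ that is stratified for the final stratification is
therefore stratified for $\mathcal S_i$. Hence the final stratification
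has the extension property in~(F1). If $\dim S_j=i$, consider the field
that vanishes on $X^{i-1}$ and equals $w$ at $a$. Its Lipschitz constant is
at most $\|w\|/\delta_{j-1}(a)$, because $X^{i-1}\subseteq B_{j-1}$.
Extending it successively to $X^i,X^{i+1},\dots$ gives the field $Y$
in~(i). Since $Q_pw=Q_p(Y(a)-Y(p))$, (ii) follows.

The stratum $S_j$ is open in one of the graphs from~(F2). It is thus the
graph of a map $\varphi$ on a bounded open set $\Omega\subset\R^i$, with
$\|D\varphi\|\le L$. Write $a=(y,\varphi(y))$ and lift a shortest segment
from $y$ to $\partial\Omega$. The lift ends in the frontier of $S_j$, so
$\dist(y,\partial\Omega)\ge\delta_{j-1}(a)/(1+L)$. Take $c<1/(1+L)$. A
point $a'$ as in~(iii) then lies in $S_j$, and the segment from $y$ to its
projection lies in $\Omega$. Lifting this segment proves~(iii).
Integrating~(ii) along the lift proves~(iv) for such $a'$; here we use
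$\|Q_aP_p\|=\|P_a-P_p\|=\|Q_pP_a\|$ for tangent spaces of equal dimension.
For $\|a'-a\|>c\delta_{j-1}(a)$, (iv) holds with $C=1/c$.
\end{proof}

We fix this stratification for the rest of the section.

\subsection{Euler vectors at finitely many points}\label{sec:finite}

We use Hironaka's rectilinearization theorem in the following form.
\begin{enumerate}
\item[(F3)] Let $\Sigma\subset\R^N$ be bounded and subanalytic, and fix
finitely many analytic functions $h$ on $\R^N$. Then $\Sigma$ is a finite
union of sets $\phi((0,1)^q)$, $q\ge0$, where $\phi$ is analytic near
$[0,1]^q$ and each $h\circ\phi$ is either zero or a monomial times an
analytic function without zeros on $[0,1]^q$.
\end{enumerate}
This combines Theorem~0.2 of \citet{BM1988} with the reduction to normal
crossings in Section~4 of that paper. The first makes the preimages of
$\Sigma$ unions of quadrants. The second, applied to the coordinates and to
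the pullbacks of the functions $h$, makes all of them locally monomial. One
then covers by finitely many cubes and restricts to their quadrants of each
dimension.

\begin{lemma}\label{lem:finite}
For every $m\ge1$ there is a constant $C_m$ such that any points
$p_0,\dots,p_m\in X$ admit vectors $Z_i\in T_{p_i}$ with
\begin{equation}\label{eq:tuple}
 \|Z_i-Z_k-\Lambda(p_i-p_k)\|\le C_m\|p_i-p_k\|
 \qquad(0\le i,k\le m).
\end{equation}
\end{lemma}

\begin{proof}
The tuple $(p_0,\dots,p_m)$ lies in one of finitely many products $\Sigma$
of strata. Apply~(F3) to $\Sigma$ and to the coordinates of all differences
$p_i-p_k$. Write the tuple as $\phi(y)$ with $y\in(0,1)^q$, and set
\[
 (Z_0,\dots,Z_m):=D\phi(y)\,\omega,\qquad
 \omega:=(\Lambda(y_1),\dots,\Lambda(y_q)).
\]
This vector is tangent to $\Sigma$, because $\phi$ maps the open cube into
$\Sigma$.

Let $z:=p_i-p_k$, and consider a coordinate $z_s$ that does not vanish
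identically on the cube. It has the form $u(y)\prod_ly_l^{n_l}$ with $u$
nonvanishing. Since $\omega$, $\log|u|$, and $\nabla\log|u|$ are bounded,
its derivative in the direction $\omega$ is
\[
 z_s\Bigl(\sum_ln_l\log\frac1{y_l}+O(1)\Bigr)
 =z_s\log\frac1{|z_s|}+O(|z_s|)
 =z_s\log\frac1{\|z\|}+O(\|z\|).
\]
The last step uses $|z_s|\log(\|z\|/|z_s|)\le\|z\|$. There are finitely
many maps $\phi$, so the constants are uniform.
\end{proof}

Call a vector field $Z$ on a subset $B\subseteq X$ \emph{admissible} if,
for every $m\ge1$, there is a constant $C_m$ with the following property:
for all $p_0\in B$ and $p_1,\dots,p_m\in X$, one can choose vectors
$Z_i\in T_{p_i}$ that satisfy~\eqref{eq:tuple} and have $Z_0=Z(p_0)$. An
admissible field is stratified. Since $T_p=\{0\}$ on $S_0$,
Lemma~\ref{lem:finite} shows that the zero field on $S_0$ is admissible.

\subsection{The logarithmic potential}\label{sec:log}

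For $x\in\R^n$, let $b_j=b_j(x)$ be a nearest point of $B_j$. Then $x-b_j$
is orthogonal to $T_{b_j}$. We claim that, for small $\varepsilon>0$, the
function $\delta_j^2$ is smooth on $\{\delta_j<\varepsilon\delta_{j-1}\}$,
with
\begin{equation}\label{eq:dist}
 \nabla^2(\tfrac12\delta_j^2)=Q_{b_j}+O(\delta_j/\delta_{j-1}).
\end{equation}
This is clear for the finite set $B_0$. For $j\ge1$, every nearest point
$b$ lies in $S_j$ and satisfies $\delta_{j-1}(b)\ge\delta_{j-1}(x)/2$. If
$b'$ is another nearest point, Lemma~\ref{lem:strata}(iv) gives
$\|b'-b\|^2=2\ip{x-b}{b'-b}\le C\varepsilon\|b'-b\|^2$, so $b'=b$. The same
part of the lemma bounds the shape operator $A$ of $S_j$ at $b$, in the
direction $x-b$, by $C\delta_j/\delta_{j-1}\le\frac12$. By the inverse
function theorem, the projection $b_j$ is smooth and has derivative
$(I-A)^{-1}P_b$. Since $\nabla(\frac12\delta_j^2)=x-b_j$, this
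proves~\eqref{eq:dist}.

Put $\tilde\delta_{-1}:=1$. For $j\ge0$, let $\tilde\delta_j$ be a
regularized distance to $B_j$ \citep[Chapter~VI]{Stein1970}. It is
comparable to $\delta_j$ and smooth off $B_j$, with
$\nabla\tilde\delta_j=O(1)$ and $\nabla^2\tilde\delta_j=O(1/\delta_j)$.
Choose a smooth function $\psi$ with $\psi(t)=0$ for $t\le t_0$ and
$\psi(t)=t$ for $t\ge t_0+1$. Off $B_j$, define
\[
 U_j:=\tfrac12\delta_j^2\,
   \psi\Bigl(\log\frac{\tilde\delta_{j-1}}{\delta_j}\Bigr),
 \qquad\lambda_j:=\log\frac{\delta_{j-1}}{\delta_j},
\]
and set $U_j:=0$ on $B_j$. We take $t_0$ so large that $U_j$ vanishes where
$\delta_j>\varepsilon\delta_{j-1}/2$. Note that $\lambda_j\ge0$ for
$j\ge1$. Finally, let $G_j:=U_0+\dots+U_j$.

\begin{lemma}\label{lem:log}
The function $U_j$ is $C^1$, is smooth off $B_j$, and has zero gradient on
$B_j$. For $j\ge1$, it satisfies $U_j=O(\delta_{j-1}^2)$ and
$\nabla U_j=O(\delta_{j-1})$. Moreover, for $j\ge0$ and $x\notin B_j$,
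\begin{align}
 \nabla^2G_j(x)&=\sum_{l=0}^j\lambda_l(x)Q_{b_l(x)}+O(1),
   \label{eq:hess}\\
 Q_p\nabla^2G_j(x)&=\log\frac1{\delta_j(x)}\,Q_p+O(1)
   \qquad\text{if }p\in X,\ \|p-x\|\le\delta_j(x),\label{eq:normal}\\
 \nabla G_j(x)-\nabla G_j(b)&=\Lambda(x-b)+O(\|x-b\|)
   \qquad\text{if }b=b_j(x).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Where $0<\delta_j<\varepsilon\delta_{j-1}$, the function
$\log(\tilde\delta_{j-1}/\delta_j)$ equals $\lambda_j+O(1)$, has gradient
$O(1/\delta_j)$, and has Hessian $O(1/\delta_j^2)$. The derivatives $\psi'$
and $\psi''$ are bounded. The product rule and~\eqref{eq:dist} give
\[
 U_j=O\bigl(\delta_j^2(1+|\lambda_j|)\bigr),\qquad
 \nabla U_j=O\bigl(\delta_j(1+|\lambda_j|)\bigr),\qquad
 \nabla^2U_j=\lambda_jQ_{b_j}+O(1),
\]
where the last estimate uses $\lambda_je^{-\lambda_j}\le1$. At the other
points off $B_j$, the function $U_j$ vanishes locally and $\lambda_j$ is
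bounded, so the same estimates hold. They imply the regularity claims
and~\eqref{eq:hess}. The bounds for $j\ge1$ follow from
$\delta_j(1+\lambda_j)\le\delta_{j-1}$.

The weights $\lambda_l$ telescope, so~\eqref{eq:hess} can be written as
\[
 \nabla^2G_j(x)=\log\frac1{\delta_j(x)}\,I
   -\sum_{l=1}^j\lambda_lP_{b_l}+O(1).
\]
To prove~\eqref{eq:normal}, we bound $\lambda_l\|Q_pP_{b_l}\|$, and we may
assume that $\lambda_l>\log2$. Then $b_l\in S_l$,
$\delta_{l-1}(b_l)\ge\delta_{l-1}(x)/2$, and
$\|p-b_l\|\le2\delta_l(x)$. Lemma~\ref{lem:strata}(ii) gives
$\lambda_l\|Q_pP_{b_l}\|\le C\lambda_le^{-\lambda_l}\le C$.

For~\eqref{eq:two}, let $u:=(x-b)/\|x-b\|$, so that $Q_bu=u$. For
$0<s\le\|x-b\|$, we have $\delta_j(b+su)=s$. The transpose
of~\eqref{eq:normal}, with $p=b$, gives
$\nabla^2G_j(b+su)u=\log(1/s)u+O(1)$. Integrating in $s$ completes the
proof.
\end{proof}

\subsection{Correction along the strata}\label{sec:correction}

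The differences in~\eqref{eq:tuple} and~\eqref{eq:two} have the same
leading term. This is what keeps the corrections in $C^{1,1}$.

\begin{proposition}\label{prop:correction}
For $0\le j\le J$, there is $W_j\in C^{1,1}(\R^n)$, vanishing together with
its gradient on $S_0$, such that $\nabla(G_j+W_j)$ is admissible on $B_j$.
\end{proposition}

\begin{proof}
For $j=0$, take $W_0:=0$. Let $j\ge1$, and write $V:=G_{j-1}+W_{j-1}$ and
$\delta:=\delta_{j-1}$. Define the normal error by
\[
 N(a):=Q_a\nabla V(a)\quad(a\in S_j),\qquad N:=0\quad\text{on }B_{j-1}.
\]

We first bound $N$ and treat the tangential part. Let $a\in S_j$, let
$b:=b_{j-1}(a)$, and let $p_1,\dots,p_m\in X$. Apply the induction
hypothesis to the tuple $(b,a,p_1,\dots,p_m)$. This gives tangent vectors
$\nabla V(b),Z_a,Z_1,\dots,Z_m$ that satisfy~\eqref{eq:tuple}. In
particular,
\[
 Z_a=\nabla V(b)+\Lambda(a-b)+O(\delta(a)).
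\]
By~\eqref{eq:two} and the Lipschitz continuity of $\nabla W_{j-1}$, the
vector $\nabla V(a)$ satisfies the same estimate. Hence
$\nabla V(a)-Z_a=O(\delta(a))$, with a constant that depends on $m$. Taking
the normal component, with $m=1$, gives
\begin{equation}\label{eq:Nsize}
 \|N(a)\|\le C\delta(a).
\end{equation}
By Lemma~\ref{lem:strata}(i), the tangential component
$P_a\nabla V(a)-Z_a$ equals $Y(a)$ for a stratified field $Y$ whose
Lipschitz constant is bounded in terms of $m$. The vectors $Z_a+Y(a)$ and
$Z_i+Y(p_i)$ still satisfy~\eqref{eq:tuple}, with a larger constant. Thus
$a\mapsto P_a\nabla V(a)$ is admissible on $S_j$.

We next show that $N$ is Lipschitz. Fix $a\in S_j$ and let $a'=a+h$ tend to
$a$ within $S_j$. In this paragraph the $O(\cdot)$ terms are uniform in
$a$, while the $o(\cdot)$ terms need not be. The admissibility just proved
provides $Z'\in T_{a'}$ with $Z'=P_a\nabla V(a)+\Lambda(h)+O(\|h\|)$. Since
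$N(a')=Q_{a'}(\nabla V(a')-Z')$, we obtain
\[
 N(a')=Q_{a'}N(a)+Q_{a'}\bigl(\nabla V(a')-\nabla V(a)\bigr)
   -Q_{a'}\Lambda(h)+O(\|h\|).
\]
The first term is $N(a)+O(\|h\|)$, by~\eqref{eq:Nsize} and the bound
$\|Q_{a'}-Q_a\|\le C\|h\|/\delta(a)$ from Lemma~\ref{lem:strata}(ii). Since
$S_j$ is smooth, $Q_ah$ and $Q_{a'}h$ vanish to second order, so the third
term is $o(\|h\|)$. The function $G_{j-1}$ is smooth near $a$.
By~\eqref{eq:normal} with $p=x=a$, the second term equals
\[
 Q_a\nabla^2G_{j-1}(a)h+O(\|h\|)+o(\|h\|)
 =\log\frac1{\delta(a)}\,Q_ah+O(\|h\|)+o(\|h\|).
\]
It follows that $\limsup_{a'\to a}\|N(a')-N(a)\|/\|a'-a\|\le C$ at every
$a\in S_j$. By Lemma~\ref{lem:strata}(iii),
\begin{equation}\label{eq:Nlip}
 \|N(a')-N(a)\|\le C\|a'-a\|
\end{equation}
whenever $a,a'\in B_j$ and $\|a'-a\|\le c\delta(a)$. For all other pairs in
$B_j$, both $\delta(a)$ and $\delta(a')$ are $O(\|a'-a\|)$,
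so~\eqref{eq:Nlip} follows from~\eqref{eq:Nsize}.

We finally remove the normal error. By~\eqref{eq:Nsize} and
Lemma~\ref{lem:strata}(iv),
\begin{equation}\label{eq:Njet}
 |\ip{N(a)}{a'-a}|\le C\|a'-a\|^2\qquad(a,a'\in B_j).
\end{equation}
Conditions~\eqref{eq:Nlip} and~\eqref{eq:Njet} are the hypotheses of the
$C^{1,1}$ Whitney extension theorem \citep[Chapter~VI]{Stein1970} for the
values $0$ and the gradients $-N$ on the compact set $B_j$. There is
therefore $w\in C^{1,1}(\R^n)$ with $w=0$ and $\nabla w=-N$ on $B_j$. Put
$W_j:=W_{j-1}+w$. Since $\nabla U_j=0$ on $B_j$, the gradient of $G_j+W_j$
equals $\nabla V$ on $B_{j-1}$ and $P_a\nabla V(a)$ at $a\in S_j$. It is
thus admissible on $B_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Let $D\subset\R^d$ be the closed unit ball. Apply the construction with
$n=d+1$ to
\[
 X:=(D\times\{0\})\cup\{(x,f(x)):x\in D\},
\]
taking these two sets as the given family. Put $\widehat V:=G_J+W_J$ and
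$V(x):=\widehat V(x,0)$.

Near zero, $\delta_0(p)=\|p\|$ and $U_0(p)=\frac12\|p\|^2\log(1/\|p\|)$.
Each of $U_1,\dots,U_J$ and $W_J$ is $O(\|p\|^2)$ with gradient $O(\|p\|)$.
This proves~(i).

In~\eqref{eq:hess} we have $Q_{b_0}=I$, and the terms with $l\ge1$ are
positive semidefinite. For small $r$, it follows that
$\nabla^2G_J\succeq(\log(1/r)-C)I$ on $\B_r\setminus X$. Almost every line
in a given direction meets $X$ in a null set, which is finite by
subanalyticity. Since $G_J$ is $C^1$, it is $(\log(1/r)-C)$-strongly convex
along these lines in $\B_r$, and by continuity along all lines. Adding
$W_J$ changes only $C$. Restricting to $\R^d\times\{0\}$ and taking $\rho$
small proves~(ii).

Let $f$ be differentiable at $x\in\B_\rho$, and apply admissibility to
$p_0=(x,0)$ and $p_1=(x,f(x))$. The stratum through $p_0$ lies in
$D\times\{0\}$, so $Z_0=\nabla\widehat V(p_0)=(\nabla V(x),0)$. Hence
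\[
 Z_1=\bigl(\nabla V(x),\Lambda(f(x))\bigr)+O(|f(x)|).
\]
The stratum through $p_1$ lies in the graph of $f$, so $Z_1$ is orthogonal
to the bounded vector $(\nabla f(x),-1)$. This proves~(iii) for
$g=\nabla f(x)$. Since $f$ and $\nabla V$ are continuous, the inequality
passes to limits of gradients and then to their convex hull.
\end{proof}

\section{Continuous Dynamics and a Spiral Counterexample}
\label{sec:spiral}

\subsection{Flow lines of subanalytic functions}

The following lemma completes the proof of Corollary~\ref{cor:max}. It is
the classical \L{}ojasiewicz length argument, run backward in time.

\begin{lemma}\label{lem:flow}
Let $f$ be locally Lipschitz and subanalytic. If $\bar x$ is not a local
maximizer, then some flow line started at a different point reaches
$\bar x$.
\end{lemma}

\begin{proof}
Assume that $\bar x=0$ and $f(0)=0$. By \citet{BDLS2007}, there are
$\rho,c>0$ and $\theta\in(0,1)$ such that $\|g\|\ge cf(x)^\theta$ whenever
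$\|x\|\le\rho$, $f(x)>0$, and $g\in\partial_Cf(x)$. Choose $z_n\to0$ with
$f(z_n)>0$, and solve $\dot y_n\in\partial_Cf(y_n)$ from $z_n$. The chain
rule of \citet{DDKL2020} gives $\frac{d}{dt}f(y_n)=\|\dot y_n\|^2$ almost
everywhere. Thus $y_n$ first meets $\partial\B_\rho$ at a finite time
$T_n$. Before that time,
$\frac{d}{dt}f(y_n)^{1-\theta}\ge c(1-\theta)\|\dot y_n\|$, and hence
$\|y_n-z_n\|\le Cf(y_n)^{1-\theta}$.

The curves $x_n(t):=y_n(\max\{T_n-t,0\})$ are uniformly Lipschitz. Along a
subsequence, $T_n\to T\in(0,\infty]$ and $x_n\to x$ locally uniformly. The
map $\partial_Cf$ has a closed graph and convex values, so $x$ is a flow
line on $[0,T)$. It satisfies $\|x(0)\|=\rho$, $f(x)\ge0$, and
$\|x\|\le Cf(x)^{1-\theta}$. If $T<\infty$, then $x(T)=0$. If $T=\infty$,
then $\frac{d}{dt}f(x)\le-c^2f(x)^{2\theta}$ forces $f(x(t))\to0$, and
therefore $x(t)\to0$.
\end{proof}

\subsection{An attracting maximizer}

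We keep the four-cycle of \citet{Li2026} and replace invariance along rays
by invariance along logarithmic spirals. The radial derivative can then be
positive where the function is negative.

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
In polar coordinates $(s,\theta)$, with radial and angular unit vectors $u$
and $u^\perp$, define
\[
 F:=s\,a(\theta-2\log s),\qquad
 a(\varphi):=-1-\tfrac14\sin4\varphi,\qquad F(0):=0.
\]
Then $-\frac54\|x\|\le F(x)\le-\frac34\|x\|$. Away from zero, $F$ is
analytic and $\nabla F=(a-2a')u+a'u^\perp$, so $F$ is Lipschitz. Also
$\ip{\nabla F}{u+2u^\perp}=a\le-\frac34$, which gives
$\|\nabla F\|\ge\frac13$. For a constant $M\ge12$ chosen below, let
\[
 f(x):=MF(x)+2M\bigl(\sqrt{1+\|x\|^2}-1\bigr).
\]
This function is Lipschitz and coercive. Its graph is the union of a point
and an analytic surface, and condition~(a) is automatic at a point stratum.
The bounds on $F$ and $\nabla F$ give the two inequalities in~(i). Until it
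reaches zero, a flow line is a classical gradient curve, along which $f_v$
is nonincreasing. It therefore cannot reach the strict local maximizer
$0$. This proves~(i).

Let $\mathcal T(z):=z-\nabla F(z)$, and let $p_i$ be the unit vector at
angle $i\pi/2$. At these points $a=-1$, $a'=-1$, and $a''=0$.
Differentiating the formula for $\nabla F$ gives
\[
 \nabla F(p_i)=p_i-p_{i+1},\qquad
 \nabla^2F(p_i)=2p_ip_i^{\mathsf T}+p_{i+1}p_{i+1}^{\mathsf T}.
\]
Thus $\mathcal T(p_i)=p_{i+1}$ and $D\mathcal T(p_i)=-p_ip_i^{\mathsf T}$,
so $D(\mathcal T^4)(p_0)=0$.

For $t>0$, let $\Theta_t$ be the rotation through the angle $2\log t$, and
put $\Phi_t:=t\Theta_t$. Then $\Phi_t\Phi_{t'}=\Phi_{tt'}$ and
$\nabla F(\Phi_tz)=\Theta_t\nabla F(z)$. For $z_k:=\Phi_{M\alpha_k}^{-1}x_k$,
the iteration becomes, as long as $z_k\ne0$,
\begin{equation}\label{eq:rescaled}
 z_{k+1}=\Phi_{\alpha_k/\alpha_{k+1}}\bigl(\mathcal T(z_k)+w_k\bigr),
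 \qquad\|w_k\|\le\frac{1+r}M+2M\alpha_k\|z_k\|.
\end{equation}
The map $\mathcal T^4$ sends a sufficiently small closed ball $\mathcal B$
about $p_0$ into its interior. By compactness, there is $\varepsilon>0$
such that any four successive maps $z\mapsto\Phi_t(\mathcal T(z)+w)$ with
$|t-1|\le\varepsilon$ and $\|w\|\le\varepsilon$ send $\mathcal B$ into
itself, with all points visited in the annulus $\frac12\le\|z\|\le2$.

Choose $M\ge\max\{12,2(1+r)/\varepsilon\}$. Then choose $K$ so large that
$4M\alpha_0\le\varepsilon/2$ and $\alpha_k/\alpha_{k+1}\le1+\varepsilon$
for all $k$. Set $\mathcal U:=\Phi_{M\alpha_0}(\operatorname{int}\mathcal B)$.
For $x_0\in\mathcal U$, induction in~\eqref{eq:rescaled} keeps every $z_k$
in the annulus. Hence $\frac12M\alpha_k\le\|x_k\|\le2M\alpha_k$, which
proves~(ii).
\end{proof}

\section{Closing remarks}\label{sec:closing}

For locally Lipschitz subanalytic objectives, the separation between the
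iterates and the flow has a definite limit. By \citet{Li2026}, the flow
lines that reach an attracting point can fill a set of measure zero. By
Corollary~\ref{cor:max}, under our stepsize and noise assumptions, at least
one such line starts elsewhere. Theorem~\ref{thm:euler} also applies at
local minimizers, where it provides a strongly convex Lyapunov function for
the subgradient flow even when the sublevel sets are not star-shaped.

Two questions remain. Our proof uses Lipschitz stratification and
rectilinearization, while the spiral is not definable in any o-minimal
structure. We therefore do not know whether Theorem~\ref{thm:main} holds
for all definable objectives. In addition, the theorem concerns one
prescribed limit, and hence countably many. It cannot hold simultaneously
for all limits, as a constant objective shows. We leave open whether noise
that excites every direction also excludes convergence to a continuum of
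local maximizers that are not local minimizers.

\end{document}
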